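\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\DHN}{\operatorname{DHN}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}_d^{\beta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bal}{{\bm{\alpha}}}
\newcommand{\bxi}{{\bm{\xi}}}

\title{A short proof of the VC dimension and approximation\\ bounds for deep Heaviside networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong, Chen, Langer and Schmidt-Hieber determined, up to logarithmic factors, the VC dimensions and H\"older approximation rates of deep Heaviside networks with skip connections or linear neurons. We derive their four theorems, at full strength, from one four-line lookup routine and one counting argument. The same routine also removes the logarithmic factor from the approximation upper bounds.
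\end{abstract}

\section{Introduction}

A neuron with the Heaviside activation function
\[\sigma_0(x)=\mathbb{I}(x\geq 0)\]
passes on a single bit. A deep Heaviside network (DHN) thus knows its input only through the bits produced by the first hidden layer. Kong, Chen, Langer and Schmidt-Hieber \cite{KCLS} showed that this obstruction disappears once each layer receives a few skip connections from the input (skip-DHNs) or a few linear neurons (lin-DHNs). Their main result, consisting of Theorems 6, 8, 10 and 11 of \cite{KCLS}, gives nearly matching bounds for the Vapnik--Chervonenkis (VC) dimension and the approximation error of both classes.

The tools behind such bounds have a long history. Splitting a truth table into rows and columns is classical in circuit synthesis \cite{Lupanov}. Packing many bits into one weight and extracting them layer by layer is due to \cite{BMM} and was refined in \cite{BHLM}. These two papers also bound VC dimensions by counting sign patterns layer by layer. Step units were used in \cite{LS} to compute the binary digits of the input.

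For ReLU networks, bit extraction was combined with local Taylor expansions in \cite{YZ,LSYZ}. Rates without logarithmic losses were obtained from multiscale piecewise polynomials in \cite{Siegel,Yang}, and the sharp rate for bounded weights was recently found in \cite{Nagler}. These results do not transfer to networks with few or no real-valued hidden neurons. For skip-DHNs and lin-DHNs, the only proof known to us is the original one. It builds two different lookup networks, assembles each of them once for shattering and once for approximation, and bounds the two VC dimensions by separate arguments.

We keep the general plan of \cite{KCLS}: extract digits, look up Taylor coefficients, and multiply bits in the last hidden layer. The proof becomes short for three reasons.
\begin{enumerate}
\item[(i)] \emph{The skip case is a special case of the linear one.} Like \cite[Lemma 17]{KCLS}, our lookup loads a row of a table into registers and then reads off one digit. If each register holds a single digit, it can be a Heaviside neuron. No separate construction for skip-DHNs is therefore needed. The digit is selected by subtracting Hamming distances inside the activation function, which reduces the lookup to four assignments.
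\item[(ii)] \emph{The network is assembled only once.} Proposition \ref{prop} represents polynomials in digits and table entries exactly. Shattering is its degree one case. For approximation, we expand the target at the rounded input, so that no errors have to be tracked through products.
\item[(iii)] \emph{One count covers all hidden layers of both architectures.} Using the same bound on the number of relevant parameters in every layer avoids the weighted AM--GM step and the inversion lemma of \cite{BHLM,KCLS}.
\end{enumerate}
Beyond calculus and linear algebra, we use only Warren's bound on sign patterns of polynomials, which \cite{KCLS} uses as well.

Section \ref{sec_net} contains the construction, Section \ref{sec_vc} the VC dimension bounds, and Section \ref{sec_app} the approximation rates. Table \ref{tab} lists the results. Its last row is an improvement that is not needed for the other rows.

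\begin{table}[t]
\centering
\caption{\textbf{Overview of the results.} Here $N=Lp^2$ for skip-DHNs and $N=Lp^2\vee L^2ps$ for lin-DHNs, and $\epsilon$ is the worst-case approximation error over $\cH(1)$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
Bound & In \cite{KCLS} & Here\\ \hline\hline
$N\lesssim \VC\leq 30N\log(Lp)$ & Theorems 6 and 10 & Theorem \ref{thm_vc}\\ \hline
$\epsilon\gtrsim (N\log(Lp))^{-\beta/d}$ & via Proposition 7 & Corollary \ref{cor_low}\\ \hline
$\epsilon\lesssim (\log^3(Lp)/N)^{\beta/d}$ & Theorems 8 and 11 & Theorem \ref{thm_app}\\ \hline
$\epsilon\lesssim N^{-\beta/d}$ & -- & Theorem \ref{thm_nolog}\\ \hline
\end{tabular}
\end{table}

\medskip
\textit{Notation}: Logarithms are to base two, $[n]:=\{1,\dots,n\}$, and $\vee,\wedge$ stand for maximum and minimum. For a multi-index $\bal$, put $|\bal|:=\alpha_1+\dots+\alpha_d$. Constants hidden in $\lesssim$ and $\gtrsim$ depend at most on the dimension $d$ and the smoothness $\beta$. The number $1$ counts as a power of two.

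\section{Augmented DHNs}\label{sec_net}

\subsection{Mathematical definition}

Fix positive integers $d,L,p$ and an integer $s\geq0$. A plain DHN has input $\bx\in\mathbb{R}^d$ and $L$ hidden layers of $p$ Heaviside neurons. Each neuron applies its activation function to an affine function of the preceding layer. The output is a real affine function of the last hidden layer. All coefficients are arbitrary real numbers. The two augmented classes of \cite{KCLS} are as follows.
\begin{itemize}
\item In $\DHN_{\rm skip}(L,d:p:1,s)$, up to $s$ neurons in each of the layers $2,\dots,L$ take an affine function of both the preceding layer and $\bx$.
\item In $\DHN_{\rm lin}(L,d:p:1,s)$, each of the layers $1,\dots,L-1$ has $s$ additional neurons whose activation function is the identity.
\end{itemize}
Throughout, $\cF$ denotes either class, and $r$ its number of linear neurons per layer. Thus $r=0$ for skip-DHNs and $r=s$ for lin-DHNs. We set
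\[N(D):=Dp^2\vee D^2pr,\qquad N:=N(L),\qquad \Lambda:=\log(Lp).\]
If $s\leq p$, then $N\leq (Lp)^2=2^{2\Lambda}$. Moreover,
\begin{equation}\label{scale}
N(D')\geq\theta^2N(D)\qquad\text{whenever } D'\geq\theta D \text{ and } 0<\theta\leq1.
\end{equation}

\subsection{Representation of Boolean functions}

With $O(D)$ layers, a network can look up an entry in a table of about $N(D)$ bits.

\begin{lemma}\label{lem}
Let $p\geq s\vee4$, and let $D\geq1$ and $n\geq0$ be integers with $2^{n+8}\leq N(D)$. Any Boolean function of $n$ bits stored in a hidden layer can be computed within $4D$ further layers. Apart from the Heaviside neurons holding these bits and the result, each layer uses at most $p/2$ Heaviside neurons, at most $r$ linear neurons, and no skip connection.
\end{lemma}

The proof is in Appendix \ref{app_net}. The table is arranged in about $Dp$ rows, of which about $p$ are inspected per layer. The requested row is copied into $S$ registers of $B$ digits each. Up to constants, Heaviside registers allow $(S,B)=(p,1)$ and linear registers allow $(S,B)=(r,D)$. This accounts for the two terms of $N(D)$.

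\subsection{Polynomials in binary digits}

For $x\in[0,1]$, define digits and truncations by $x^{(0)}:=0$ and
\begin{equation}\label{digits}
b_\ell(x):=\sigma_0\big(x-x^{(\ell-1)}-2^{-\ell}\big),\qquad x^{(\ell)}:=\sum_{i=1}^{\ell}2^{-i}b_i(x).
\end{equation}
This is the usual binary expansion, with $1=0.11\ldots$, and $0\leq x-x^{(\ell)}\leq2^{-\ell}$. Vectors are truncated componentwise.

\begin{proposition}\label{prop}
Let $1\leq s\leq p$ and $d'\in[d]$, with $d'\leq s$ for lin-DHNs. Let $q,m,\kappa$ be positive integers, and let $\bxi(\bx)$ list the $\nu:=d'q$ digits $b_\ell(x_i)$, $\ell\in[q]$, $i\in[d']$. For $j\in[m]$, let $g_j(\bx)$ be a Boolean function of $n_j$ of these digits, and let $D_j$ be a positive integer with $2^{n_j+8}\leq N(D_j)$. If
\begin{equation}\label{budget}
\nu+4\sum_{j=1}^mD_j<L\qquad\text{and}\qquad 2(\nu+m)^\kappa\leq p,
\end{equation}
then every polynomial of degree at most $\kappa$ in $\bxi(\bx),g_1(\bx),\dots,g_m(\bx)$ agrees on $[0,1]^d$ with a network in $\cF$.
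\end{proposition}

The proof is also in Appendix \ref{app_net}. No further network has to be constructed after this point.

\section{Bounds on the VC dimension}\label{sec_vc}

\begin{definition}[VC dimension]
The class $\cF$ shatters a finite set if every map from this set to $\{0,1\}$ is the restriction of $\sigma_0\circ f$ for some $f\in\cF$. The supremum of the sizes of shattered sets is $\VC(\cF)$.
\end{definition}

\begin{theorem}\label{thm_vc}
If $p\geq d\vee s\vee2$, then
\[\VC(\cF)\leq30\,N\log(Lp).\]
If $1\leq s\leq p$ and $L\wedge p\geq16\vee8\log(Lp)$, then, for every $d$,
\[\VC(\cF)\geq2^{-17}N.\]
\end{theorem}

The proof is in Appendix \ref{app_vc}. For $r=0$ this is \cite[Theorem 6]{KCLS}, and for $r=s$ it is \cite[Theorem 10]{KCLS}. Both bounds hold whether the domain is $\mathbb{R}^d$ or $[0,1]^d$.

\section{Approximation of $\beta$-H\"older smooth functions}\label{sec_app}

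\begin{definition}[H\"older ball]
Let $\beta,M>0$ and $\kappa:=\lceil\beta\rceil$. The ball $\cH(M)$ consists of the $\kappa-1$ times continuously differentiable functions $f:[0,1]^d\to\mathbb{R}$ with
\[\sum_{|\bal|<\kappa}\|\partial^\bal f\|_\infty+\sum_{|\bal|=\kappa-1}\ \sup_{\bx\neq\ba}\frac{|\partial^\bal f(\bx)-\partial^\bal f(\ba)|}{\|\bx-\ba\|_\infty^{\beta-\kappa+1}}\leq M.\]
\end{definition}

With the supremum norm taken over $[0,1]^d$, write
\[\epsilon(\cF,M):=\sup_{f_0\in\cH(M)}\ \inf_{f\in\cF}\|f-f_0\|_\infty.\]
Rescaling the output layer shows that $\epsilon(\cF,M)=M\epsilon(\cF,1)$. The bump function argument of \cite{Yarotsky,LSYZ,KCLS} turns Theorem \ref{thm_vc} into a lower bound.

\begin{corollary}\label{cor_low}
If $p\geq d\vee s\vee2$, then $\epsilon(\cF,M)\gtrsim M\big(N\log(Lp)\big)^{-\beta/d}$.
\end{corollary}

The next theorem matches this bound up to logarithmic factors.

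\begin{theorem}\label{thm_app}
For every $d$ and $\beta$ there is $c>0$ with the following property. Suppose that
\[L\wedge p\geq c,\qquad L\geq\log^2(Lp),\qquad p\geq\log^{\beta+2}(Lp),\qquad 1\leq s\leq p,\]
and, for lin-DHNs, that $s\geq d$. Then
\[\epsilon(\cF,M)\leq M\left(\frac{\log^3(Lp)}{N}\right)^{\beta/d}.\]
\end{theorem}

This contains \cite[Theorems 8 and 11]{KCLS}. The leading constant, which may depend on $\beta$ there, is $1$ here, and one skip connection per layer suffices instead of $d$. The proof applies Proposition \ref{prop} to the digits of the Taylor coefficients on a dyadic grid. Storing different tables, in the multiscale manner of \cite{Siegel}, gives more.

\begin{theorem}\label{thm_nolog}
Under the assumptions of Theorem \ref{thm_app}, with $c=c(d,\beta)$ large enough,
\[\epsilon(\cF,M)\lesssim MN^{-\beta/d}.\]
\end{theorem}

All three statements are proved in Appendix \ref{app_app}.

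\begin{remark}
The lower bounds on $s$ cannot be weakened, by the segment argument of \cite[Theorem 1]{KCLS}. Consider a lin-DHN with $s<d$; this includes plain DHNs. Its linear neurons in the first layer are constant on some segment of Euclidean length $1/2$ starting at the center $\ba$ of the cube. Along this segment, each Heaviside neuron of the first layer switches at most once, so the network takes at most $p+1$ values. The function $\|\bx-\ba\|_2^2$ takes all values in $[0,1/4]$ there. It is thus approximated with error at least $1/(8p+8)$, whatever the depth.
\end{remark}

\section{Discussion}

The proof separates two effects of augmentation. Skip connections serve only to extract digits of the input, and the term $Lp^2$ is the storage capacity of the plain Heaviside layers that follow. Linear neurons can also hold about $L$ digits each, which gives the term $L^2ps$.

The regression rates in \cite[Section 5]{KCLS} are derived from the VC dimension and approximation upper bounds, so that derivation applies unchanged. We have not revisited the separate results of \cite{KCLS} on the square function and on the number of pieces of augmented networks. A factor $\log^{\beta/d}(Lp)$ remains between Corollary \ref{cor_low} and Theorem \ref{thm_nolog}.

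\appendix

\section{Proofs of Section \ref{sec_net}}\label{app_net}

We describe a layer by simultaneous assignments whose right-hand sides refer to the preceding layer. A neuron without an assignment keeps its value. For a Heaviside neuron this is possible because $b=\sigma_0(b-1)$ for $b\in\{0,1\}$. Unused neurons get outgoing weights zero.

\begin{proof}[Proof of Lemma \ref{lem}]
Let $R$ and $P$ be the largest powers of two with $R\leq D$ and $P\leq p/4$, and put
\[(S,B):=\begin{cases}(P,\,1)&\text{if } Dr\leq p,\\ \big(2^{\lfloor\log(r\wedge P)\rfloor},\,R\big)&\text{if } Dr>p.\end{cases}\]
We have $R>D/2$ and $P>p/8$, and $S\geq r/8$ since $r\leq p$. In both cases, $RPSB\geq N(D)/256\geq2^n$. After appending constant bits, we may assume $RPSB=2^n$. Cut the $n$ bits into three blocks, read as integers $0\leq u<RP$, $0\leq v<S$ and $0\leq w<B$. Write the given function as $g(u,v,w)$, and pack its values into the constants
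\[\lambda_k(i):=\sum_{t=0}^{B-1}2^tg(i,k,t),\qquad 0\leq i<RP,\quad 0\leq k<S.\]
Let $\delta$ be the Hamming distance between binary expansions. For a fixed integer $i$, the distance $\delta(u,i)$ is an affine function of the bits of $u$, and likewise for $v$ and $w$.

We use Heaviside neurons $h_0,\dots,h_{P-1},y$ and registers $z_0,\dots,z_{S-1}$. The first layer sets $y$ and the registers to zero. Each line below is one layer, with $0\leq j<P$ and $0\leq k<S$. For $i=0,\dots,R-1$, perform
\begin{align}
h_j&\leftarrow\sigma_0\big(-\delta(u,iP+j)\big),\label{l1}\\
z_k&\leftarrow z_k+\textstyle\sum_{j}\lambda_k(iP+j)\,h_j.\label{l2}
\end{align}
Then, for $t=B-1,\dots,0$, perform
\begin{align}
h_k&\leftarrow\sigma_0\big(z_k-2^t-2^B\delta(v,k)\big),\label{l3}\\
z_k&\leftarrow z_k-2^th_k,\qquad y\leftarrow\sigma_0\big(By+\textstyle\sum_{k<S}h_k-1-\delta(w,t)\big).\label{l4}
\end{align}

In \eqref{l1}, the neuron $h_j$ fires exactly when $iP+j=u$. The first loop therefore ends with $z_k=\lambda_k(u)<2^B$. In \eqref{l3}, no $h_k$ with $k\neq v$ fires. Round $t$ starts with $z_v=\sum_{t'\leq t}2^{t'}g(u,v,t')$, because \eqref{l3} then gives $h_v=g(u,v,t)$ and \eqref{l4} removes this digit. Hence $y$ switches from $0$ to $1$ exactly when $t=w$ and $g(u,v,w)=1$. It never switches back, as $\delta(w,t)\leq B-1$. After $2R+2B\leq4D$ layers, $y=g(u,v,w)$.

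If $Dr>p$, the $S\leq r$ registers are linear neurons. If $Dr\leq p$, then $B=1$ and the registers only take the values $0$ and $1$. Each assignment $z_k\leftarrow A$ can then be replaced by $z_k\leftarrow\sigma_0(A-1)$, so the registers are Heaviside neurons. In both cases, the $h_j$ and $z_k$ occupy at most $2P\leq p/2$ Heaviside neurons.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The first $\nu$ layers compute the digits by \eqref{digits}, one per layer, and keep them. In each layer, only the new digit needs access to $\bx$. A skip-DHN provides this by one skip connection, and a lin-DHN by carrying $x_1,\dots,x_{d'}$ in linear neurons, which are free again afterwards.

Next, compute $g_1,\dots,g_m$ one after another by Lemma \ref{lem}, and keep all digits and results up to layer $L-1$. By \eqref{budget}, there are enough layers, $p\geq4$, and the stored bits occupy $\nu+m\leq p/2$ neurons.

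A polynomial of degree at most $\kappa$ in $\nu+m$ bits is an affine function of at most $(\nu+m)^\kappa\leq p$ products of distinct bits. Layer $L$ computes each such product as $\eta_1\cdots\eta_i=\sigma_0(\eta_1+\dots+\eta_i-i)$.
\end{proof}

\section{Proofs of Section \ref{sec_vc}}\label{app_vc}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm_vc}]
Suppose that $m>30N\Lambda$ points are shattered. The \emph{pattern} of a hidden layer is the $m\times p$ array of the values of its Heaviside neurons at these points.

Fix the patterns of layers $1,\dots,\ell-1$ and substitute them into the network. The $mp$ arguments of the Heaviside neurons in layer $\ell$ become polynomials of degree at most $L$. Their variables are the incoming weights and biases of these $p$ neurons and of the at most $(L-1)r$ earlier linear neurons. Each neuron has at most $2p+1$ parameters, even if every neuron of a skip-DHN is connected to the input. With $\mu:=p\vee Lr$, the number of variables is thus at most
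\[(2p+1)(p+\mu-1)=4p\mu-(2p-1)(\mu-p)-1\leq U:=4p\mu=4N/L.\]
As $U\leq mp$, Lemma \ref{warren} leaves at most $2(2eLmp/U)^U$ choices for the pattern of layer $\ell$.

The labels are determined by the pattern of layer $L$ and the threshold function on $\{0,1\}^p$ given by the output layer. Lemma \ref{warren}, applied to $2^p$ linear forms in $p+1$ variables, bounds the number of such functions by $2^{1+(p+1)^2}\leq2^{3p^2}$. Since $3p^2+L\leq4N$ and $LU=4N$,
\[2^m\leq2^{3p^2+L}\Big(\frac{2eLmp}{U}\Big)^{4N}\leq\Big(\frac{4eLmp}{U}\Big)^{4N}.\]
For $\tau:=m/(4N)$, this reads $2^\tau/\tau\leq4eL^2p\leq2e(Lp)^2$. However, $\tau>7.5\Lambda$ and $\Lambda\geq1$. As $2^x/x$ increases for $x\geq2$,
\[\frac{2^\tau}{\tau}>(Lp)^2\,\frac{2^{5.5\Lambda}}{7.5\Lambda}\geq(Lp)^2\,\frac{2^{5.5}}{7.5}>6(Lp)^2,\]
a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm_vc}]
Put $D:=\lfloor L/8\rfloor\geq L/16$ and $n:=\lfloor\log N(D)\rfloor-8$. Then $1\leq n\leq2\Lambda-8\leq(L\wedge p)/4-8$, so that $n+4D<L$ and $2(n+1)\leq p$. By Proposition \ref{prop} with $d'=m=\kappa=1$ and $q=n$, the class $\cF$ represents $g(b_1(x_1),\dots,b_n(x_1))-1$ for every Boolean function $g$. It therefore shatters the points $(i2^{-n},0,\dots,0)$, $0\leq i<2^n$. By \eqref{scale}, their number is $2^n\geq2^{-9}N(D)\geq2^{-17}N$.
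\end{proof}

\section{Proofs of Section \ref{sec_app}}\label{app_app}

We may assume $M=1$. Recall that $\kappa=\lceil\beta\rceil$, and note that at most $\kappa^d$ multi-indices satisfy $|\bal|<\kappa$. For $f_0\in\cH(1)$, let $T_\ba$ be the Taylor polynomial of order $\kappa-1$ at $\ba$. Taylor's theorem with Lagrange remainder and the mean value theorem (or, for $\beta\leq1$, the definition) give
\begin{equation}\label{taylor}
|f_0(\bx)-T_\ba(\bx)|\leq\|\bx-\ba\|_\infty^\beta,\qquad|f_0(\bx)-f_0(\ba)|\leq\|\bx-\ba\|_\infty^{\beta\wedge1}.
\end{equation}
Since $\kappa(\beta\wedge1)\geq\beta$, rounding the input costs
\begin{equation}\label{round}
|f_0(\bx)-f_0(\bx^{(q)})|\leq2^{-n\beta}\qquad\text{for } q=\kappa n.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor_low}]
Let $K:=\lfloor(30N\Lambda)^{1/d}\rfloor+1$. By Theorem \ref{thm_vc}, some labeling $(\eta_\bj)$ of the $K^d$ points $\bj/K$, $\bj\in[K]^d$, is not realized by $\sigma_0\circ f$ for any $f\in\cF$. Fix a smooth function $\phi$ supported in $[-1/3,1/3]^d$ with $\phi(\mathbf 0)=1$, and set
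\[\Phi(\bx):=\sum_{\bj\in[K]^d}(2\eta_\bj-1)\phi(\bx-\bj),\qquad f_0(\bx):=c'K^{-\beta}\Phi(K\bx).\]
The summands have disjoint supports, so the derivatives of $\Phi$ up to order $\kappa$, and hence its $\beta$-H\"older norm on $\mathbb{R}^d$, are $\lesssim1$. Passing to $K^{-\beta}\Phi(K\,\cdot)$ does not increase this norm. Thus $f_0\in\cH(1)$ for some $c'=c'(d,\beta)>0$. Every $f\in\cF$ mislabels some point $\bj/K$, and at this point $|f-f_0|\geq c'K^{-\beta}\gtrsim(N\Lambda)^{-\beta/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_app}]
Taking $c$ large makes $p$ and $\Lambda$ as large as we wish in terms of $d$ and $\beta$. Put $C_0:=2\kappa(d+\kappa^d)$ and $D:=\lfloor L/(8C_0\Lambda)\rfloor$, which is positive because $L\geq\Lambda^2$. Let $n$ be the largest integer with $2^{dn+8}\leq N(D)$, and let $q:=\kappa n$. From $p^2\leq N(D)\leq2^{2\Lambda}$ and \eqref{scale},
\[1\leq n\leq2\Lambda\qquad\text{and}\qquad2^{dn}\gtrsim N(D)\gtrsim N/\Lambda^2.\]

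Let $f_0\in\cH(1)$. For $|\bal|<\kappa$, the Taylor coefficient $\partial^\bal f_0(\bx^{(n)})/\bal!$ lies in $[-1,1]$. It is therefore within $2^{1-q}$ of a number
\[c_\bal(\bx)=-1+\sum_{\ell=1}^q2^{1-\ell}g_{\bal,\ell}(\bx),\]
where each $g_{\bal,\ell}$ is a Boolean function of the $dn$ digits of $\bx^{(n)}$. Define
\[f(\bx):=\sum_{|\bal|<\kappa}c_\bal(\bx)\big(\bx^{(q)}-\bx^{(n)}\big)^\bal.\]
This is a polynomial of degree at most $\kappa$ in $\nu=dq$ digits and the $m\leq\kappa^dq$ functions $g_{\bal,\ell}$. Since $\nu+m\leq C_0\Lambda$, we have, for large $c$,
\[\nu+4mD\leq4C_0\Lambda D\leq L/2\qquad\text{and}\qquad2(\nu+m)^\kappa\leq\Lambda^{\kappa+1}\leq\Lambda^{\beta+2}\leq p.\]
Proposition \ref{prop}, with $d'=d$ and all $D_j=D$, shows that $f$ is represented in $\cF$.

The value $f(\bx)$ differs from $T_{\bx^{(n)}}(\bx^{(q)})$ by at most $\kappa^d2^{1-q}$. Together with \eqref{taylor} and \eqref{round}, this yields
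\[\|f-f_0\|_\infty\leq(2\kappa^d+2)2^{-n\beta}\lesssim(\Lambda^2/N)^{\beta/d}.\]
For large $c$, the hidden constant is at most $\Lambda^{\beta/d}$.
\end{proof}

This completes the proof of the four theorems of \cite{KCLS}. It remains to prove the improvement.

\begin{proof}[Proof of Theorem \ref{thm_nolog}]
Let $f_0\in\cH(1)$. A cell of level $j\geq0$ is a nonempty set $\{\bx\in[0,1]^d:\bx^{(j)}=\ba\}$. Starting from $G_{-1}:=0$, we define functions $G_j$ that are polynomials of degree less than $\kappa$ on each cell of level $j$. On the cell with corner $\ba$, put $\mathbf{u}:=2^j(\bx-\ba)$, expand
\[T_\ba-G_{j-1}=2^{-j\beta}\sum_{|\bal|<\kappa}\gamma_\bal\mathbf{u}^\bal,\qquad\text{and set}\qquad G_j:=G_{j-1}+2^{-j\beta}\sum_{|\bal|<\kappa}\lfloor\gamma_\bal\rfloor\mathbf{u}^\bal.\]
By \eqref{taylor},
\begin{equation}\label{multi}
\|f_0-G_j\|_\infty\leq(1+\kappa^d)2^{-j\beta},
\end{equation}
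and this also holds for $j=-1$. Applying \eqref{taylor}, and \eqref{multi} at level $j-1$, gives $|\sum_\bal\gamma_\bal\mathbf{u}^\bal|\lesssim1$ on $[0,1)^d$. All norms on the polynomials of degree less than $\kappa$ are equivalent, so $|\gamma_\bal|\lesssim1$. Consequently, the integers $\lfloor\gamma_\bal\rfloor$ of level $j$ are affine functions of $C_1$ Boolean functions of the $dj$ digits of $\bx^{(j)}$, where $C_1\geq1$ depends only on $d$ and $\beta$.

Put $D:=\lfloor L/(32C_1)\rfloor$, let $n$ be the largest integer with $2^{dn+8}\leq N(D)$, and let $q:=\kappa n$. For large $c$, we have $1\leq n\leq2\Lambda$ and $2^{dn}\gtrsim N$. The function $f(\bx):=G_n(\bx^{(q)})$ is a polynomial of degree at most $\kappa$ in $\nu=dq$ digits and $m=C_1(n+1)$ Boolean functions. To those of level $j$, assign $D_j:=\lceil2^{(j-n)/2}D\rceil$. By \eqref{scale},
\[N(D_j)\geq2^{j-n}N(D)\geq2^{dj+8},\qquad\text{while}\qquad\sum_{j=0}^nD_j\leq n+1+4D.\]
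The left-hand sides in \eqref{budget} are thus at most $L/2+O(\Lambda)$ and $O(\Lambda^\kappa)$. Since $L\geq\Lambda^2$ and $p\geq\Lambda^{\kappa+1}$, Proposition \ref{prop} applies for large $c$. Finally, \eqref{round} and \eqref{multi} give $\|f-f_0\|_\infty\lesssim2^{-n\beta}\lesssim N^{-\beta/d}$.
\end{proof}

\section{Auxiliary lemma}

We used the following form of Warren's bound \cite{Warren}, from \cite[Lemma 1]{BMM}; see also \cite[Theorem 8.3]{AB}. The convention for the sign of zero does not matter, as each polynomial may be replaced by its negative.

\begin{lemma}\label{warren}
Let $Q_1,\dots,Q_T$ be real polynomials of degree at most $\gamma\geq1$ in $U\leq T$ variables. Then $\big(\sigma_0(Q_1(\mathbf w)),\dots,\sigma_0(Q_T(\mathbf w))\big)$ takes at most $2(2e\gamma T/U)^U$ values as $\mathbf w$ ranges over $\mathbb{R}^U$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{KCLS} I. Kong, J. Chen, S. Langer and J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.

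\bibitem{Lupanov} O. B. Lupanov. On a method of circuit synthesis. \emph{Izvestiya VUZ, Radiofizika} 1, 120--140, 1958.

\bibitem{BMM} P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 2159--2173, 1998.

\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20(63), 1--17, 2019.

\bibitem{LS} S. Liang and R. Srikant. Why deep neural networks for function approximation? \emph{International Conference on Learning Representations}, 2017.

\bibitem{YZ} D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. \emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis} 53, 5465--5506, 2021.

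\bibitem{Siegel} J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research} 24, 2023. arXiv:2211.14400.

\bibitem{Yang} Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. \emph{Applied and Computational Harmonic Analysis}, 2025.

\bibitem{Nagler} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{Yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 103--114, 2017.

\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 167--178, 1968.

\bibitem{AB} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

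\end{thebibliography}

\end{document}
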